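# COMPLETE EFFECTIVE AXIOMATIZATIONS OF CONDITIONAL INDEPENDENCE AMONG n FINITE-VALUED VARIABLES NEED EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

*Key words:* Conditional-independence relation, Axiomatization, Number of antecedents, Kolmogorov complexity, Embedded multivalued dependency

## ABSTRACT

Conditional-independence relations (CIRs) of finite-valued random variables are known to have no finite characterization, and their implication problem is undecidable. Both facts are strengthened here to quantitative bounds of optimal order. As the number $n$ of variables grows, $\Theta(2^n)$ antecedents per rule and $2^{\Theta(2^n)}$ rule instances are necessary and sufficient to characterize CIRs. The shortest sound effective deductive system that is complete for $n$ variables has $\Theta(2^n)$ bits, whatever its syntax. The lower bounds come from an encoding of the halting problem for programs of length less than $2^m$ with only $m+O(1)$ random variables.

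## INTRODUCTION

A vector $[\xi_i]_{i\in N}$ of $n$ finite-valued random variables determines its *conditional-independence relation* (CIR). This is the set of triplets $\langle A,B,C\rangle$ of pairwise disjoint subsets of $N$ for which $\xi_A$ and $\xi_B$ are conditionally independent given $\xi_C$. Studený [15] asked whether CIRs can be characterized by rules
$$u_1\ \&\ \cdots\ \&\ u_r\ \longrightarrow\ u_{r+1}$$
between triplets. He showed that no finite list of rule schemas suffices, because dimension $n\ge4$ requires a rule with at least $n-1$ antecedents.

We determine how large a characterization in dimension $n$ has to be. There is a constant $\varepsilon>0$ such that the following statements hold for all sufficiently large $n$.

1. Every complete system of rules contains a rule with more than $\varepsilon2^n$ antecedents, while $2^n-n-1$ antecedents suffice.
2. Every complete system has at least $2^{\varepsilon2^n}$ rule instances, while $2^{7\cdot2^n}$ suffice.
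3. Every sound effective deductive system for conditional independence (CI) that proves all valid rules in dimension $n$ takes at least $\varepsilon2^n$ bits to describe, while $6\cdot2^n+O(1)$ bits suffice. The system may use arbitrary formulas and auxiliary variables.
4. The number of values per variable needed to realize all CIRs in dimension $n$ lies between the busy beaver numbers $BB(\varepsilon2^n)$ and $BB(6\cdot2^n+O(1))$.

Section 1 reviews earlier work, Section 2 fixes notation, and Section 3 prepares the tools. The encoding and statements 1 and 2 are proved in Section 4, and statements 3 and 4 in Section 5. Section 6 treats finite database relations, and Section 7 lists what remains open.

## 1 HISTORY OF THE PROBLEM

The theorem of [15] was inspired by a result of Sagiv and Walecka [13] on embedded multivalued dependencies (EMVDs). Sullivant [17] later obtained a Gaussian counterpart. These proofs use cyclic rules whose length is linear in the number of variables. We know of no published superlinear lower bound on the number of antecedents needed for CIRs.

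The paper [15] left open whether a deductive system with richer formulas could be complete. Li [8] and, independently, Kühne and Yashfe [6] excluded all effective systems by proving CI implication undecidable. Herrmann [5] had done the same for EMVDs. Undecidability has since been extended to approximate CI implication [18] and to unconditional information inequalities [19]. On the other hand, invalid implications can be enumerated [1], and implication is decidable when the numbers of values are fixed [11].

Undecidability says that each sound effective system is incomplete in some dimension. Statement 3 locates that dimension: the largest dimension in which a sound system of $s$ bits can be complete is $\log_2s+O(1)$. The reductions in [6] and [8] do not give this. They spend new variables on every generator of a group or monoid presentation, whereas here the number of variables must be logarithmic in the length of the input, with leading coefficient one.

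Several tools are borrowed.

- Lemma 2 is a variant of Li's representation of endomorphisms [8], which builds on [4] and [5]. Its last step is the classical von Staudt calculus.
- Periodic tilings, repeated variables as a means of obtaining disjoint triplets, and selection of a pattern by a conditioning set occur in Li [7]. Makowski [10] combined that construction with a binary counter.
- Imsets are due to Studený [16].
- The arguments about Kolmogorov complexity follow standard ideas of Barzdin and Chaitin, see [9].
- Lemma 3 uses extra generators to obtain infinitely many commutation relations from finitely many, in the spirit of Baumslag [2].

The new step is Proposition 1. There a fixed set of variables carries the whole computation, and every subset of $m$ further variables addresses its own input symbol.

## 2 BASIC DEFINITIONS

Let $N$ be a set of $n\ge2$ indices. The set $T(N)$ consists of the $4^n$ triplets of pairwise disjoint subsets of $N$. Its subsets are *dependency models*, and $CIR(N)$ is the class of those induced by finite-valued random vectors. We write $\mathcal C_n$ for $CIR(\{1,\dots,n\})$ and omit braces around singletons.

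All random variables are finite-valued, and values of probability zero are discarded. We write $U\preceq V$ if $U$ is a function of $V$, and $U\equiv V$ if each is a function of the other. The *meet* $U\wedge V$ is the finest variable that is a function of $U$ and also a function of $V$. The notation $U\perp V\mid W$ is used for arbitrary, possibly overlapping, tuples. We need four standard facts.

**(2.1)** If $U\perp V\mid W$, then $U\wedge V\preceq W$. If $U\preceq W$, then $U\perp V\mid W$ for every $V$. In particular, $U\preceq W$ is the CI-statement $U\perp U\mid W$.

**(2.2)** Let $X$ be uniform on a finite vector space. A *linear variable* $\varphi X$ is determined up to $\equiv$ by $\ker\varphi$. The pair $(\varphi X,\psi X)$ has kernel $\ker\varphi\cap\ker\psi$, and the meet has kernel $\ker\varphi+\ker\psi$. The two variables are conditionally independent given their meet.

**(2.3)** If the triples $(U_k,V_k,W_k)$ are mutually independent, then $(U_k)_k\perp(V_k)_k\mid(W_k)_k$ holds iff $U_k\perp V_k\mid W_k$ for every $k$. Hence $CIR(N)$ is closed under intersection.

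**(2.4)** Given $n$ and $k$, one can compute the CIRs induced by vectors whose components have at most $k$ values. This follows from Tarski's decision procedure for the real field, compare [11]. Hence $\mathcal C_n$ can be enumerated, uniformly in $n$.

A *rule* is a pair $\Sigma\to u$ with a set of *antecedents* $\Sigma\subset T(N)$ and with $u\in T(N)$. Thus our rules are the instances of the schemas of [15]. A model $I$ is *closed* under the rule if $\Sigma\subset I$ implies $u\in I$.

Let $\operatorname{cl}\Sigma$ be the least CIR containing $\Sigma$. The rule is *valid* if $u\in\operatorname{cl}\Sigma$. A system of rules on $N$ is *complete* if the models closed under it are exactly the CIRs. Repeated application of a complete system to $\Sigma$ produces $\operatorname{cl}\Sigma$.

Finally, $K(x)$ is the Kolmogorov complexity of a finite object $x$, that is, the length of a shortest binary program for $x$ on a fixed optimal machine [9]. For partial computable $f$ we have $K(f(x))\le K(x)+O(1)$. An additional integer argument $k$ costs $O(\log k)$ bits. Logarithms are binary.

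## 3 AUXILIARY RESULTS

Disjoint triplets cannot detect private noise in a variable. The first lemma removes such noise without adding indices.

Call $[\xi_i]_{i\in N}$ *reduced* if $Z\preceq\xi_i$ and $\xi_i\perp\xi_{N\setminus i}\mid Z$ together always imply $Z\equiv\xi_i$. For pairwise disjoint $\{i\},A,B\subset N$ put
$$\mathrm{Mt}(i;A,B)=\{\langle i,N\setminus(A\cup i),A\rangle,\ \langle i,N\setminus(B\cup i),B\rangle,\ \langle A,B,i\rangle\}.$$

**Lemma 1.**

a) *Every CIR is induced by a reduced vector.*

b) *If a reduced vector satisfies $\mathrm{Mt}(i;A,B)$, then $\xi_i\equiv\xi_A\wedge\xi_B$.*

c) *A vector of linear variables with $\xi_i\equiv\xi_A\wedge\xi_B$ satisfies $\mathrm{Mt}(i;A,B)$.*

**Proof.** a) Among the vectors inducing the CIR, choose one whose components have the least total number of values. Suppose $Z\preceq\xi_i$ and $\xi_i\perp\xi_{N\setminus i}\mid Z$. Then the entropies satisfy
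$$H(\xi_i,\xi_D)=H(Z,\xi_D)+H(\xi_i\mid Z)\qquad\text{for all }D\subset N\setminus i.$$
The last term cancels in the conditional mutual information of every disjoint triplet. So replacing $\xi_i$ by $Z$ preserves the CIR, and minimality gives $Z\equiv\xi_i$.

b) The conditional law of $\xi_i$ given $\xi_{N\setminus i}$ is a function of $\xi_A$ and a function of $\xi_B$. It is therefore a function of $Z=\xi_A\wedge\xi_B$, so $\xi_i\perp\xi_{N\setminus i}\mid Z$. The third triplet and (2.1) give $Z\preceq\xi_i$. Hence $Z\equiv\xi_i$.

c) This follows from (2.1) and (2.2). △

By a *system of equations* we mean a finite set of polynomial equations over $\mathbb F_2$ in noncommuting unknowns. A *solution* is a finite $\mathbb F_2$-vector space $M$ together with linear operators on $M$ that satisfy the equations.

**Lemma 2.** *Let $\mathcal E$ be a system of equations and $\mathcal P$ a finite set of polynomials in its unknowns. There are finitely many variable names, including $x_1,x_2,x_{12}$ and $[p],[p]_{12},[p]_{21}$ for $p\in\mathcal P$, and a finite set $\Gamma$ of possibly overlapping CI-statements about them, with the following properties.*

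a) *If random variables satisfy $\Gamma$, there are a solution of $\mathcal E$ on some $M$ and independent uniform $X_1,X_2,X_3\in M$ such that*
$$x_i\equiv X_i,\qquad x_{12}\equiv X_1+X_2,\qquad[p]\equiv pX_1,\qquad[p]_{ij}\equiv X_i+pX_j.\tag{3.1}$$

b) *For every solution, $\Gamma$ is satisfied by linear functions of a uniform $(X_1,X_2,X_3)\in M^3$ that obey (3.1).*

**Proof.** We build $\Gamma$ in three steps.

**I. The vector space.** Call three variables a *triangle* if they are pairwise independent and each is a function of the other two. Introduce $x_1,x_2,x_3,x_{12},x_{13},x_{23},x_{123}$, with the convention $x_{ji}=x_{ij}$. Require that $x_1,x_2,x_3$ be independent and that
$$(x_i,x_j,x_{ij}),\qquad(x_{ij},x_k,x_{123}),\qquad(x_{12},x_{13},x_{23})$$
be triangles whenever $\{i,j,k\}=\{1,2,3\}$.

In a triangle, any values $v,w$ of two members occur together with some value $u$ of the third, and $P(u)P(v)=P(u,v,w)=P(u)P(w)$. So all seven variables are uniform and have the same number of values.

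Write $x_{123}=F(x_1,x_2,x_3)$, and let $M$ be the range of $x_{123}$. The function $F$ is bijective in each argument. Fix a base value of each $x_i$, and identify the range of $x_i$ with $M$ by holding the other two arguments at their base values. All base values then receive the same name $0$, and
$$F(a,0,0)=F(0,a,0)=F(0,0,a)=a.$$
Let $X_i$ be the relabelled $x_i$, and define $a+b=F(a,b,0)$.

Since $(x_{12},x_3)\equiv(x_{123},x_3)$, the partition of $M^2$ induced by $F(\cdot,\cdot,c)$ is the one induced by $x_{12}$, for every $c$. The pairs $(a,b)$, $(a+b,0)$ and $(0,a+b)$ lie in one block, so
$$F(a,b,c)=F(a+b,0,c)=F(0,a+b,c).$$
The same reasoning applies to the other pairs of positions. In particular, an argument can be moved to any position holding $0$. Therefore
$$F(a,b,0)=F(a,0,b)=F(0,a,b)=F(b,a,0),\qquad(a+b)+c=F(a,b,c)=a+(b+c).$$
Thus $M$ is an abelian group and $x_{ij}\equiv X_i+X_j$. The last triangle, applied to the points $(-z,z,z)$ and $(0,0,0)$, gives $2z=0$. Conversely, these sums satisfy all the requirements on any $\mathbb F_2$-space.

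**II. The unknowns.** For each unknown $f$ introduce $U=[f]_{12}$ and two further variables $U',U''$. Require
$$U\preceq(x_1,x_2),\qquad U'\preceq(x_{13},x_2),\qquad U''\preceq(x_1,x_{23}),$$
$$(U,x_3)\equiv(U',x_3)\equiv(U'',x_3),\qquad x_1\preceq(U,x_2),\qquad U\perp x_2.$$
Write $U=u(X_1,X_2)$ and $U'=u'(X_1+X_3,X_2)$. For every $z$, the functions $u(a,b)$ and $u'(a+z,b)$ induce the same partition of $M^2$. Comparison with $z=0$ shows that this partition is invariant under translation by $(z,0)$. The variable $U''$ gives invariance under $(0,z)$.

The blocks are therefore the cosets of a subspace. By the last two requirements, this subspace projects bijectively onto the second coordinate. So it equals $\{(fb,b):b\in M\}$ for a linear operator $f$, and $U\equiv X_1+fX_2$. Conversely, for any operator $f$ take $U=X_1+fX_2$, $U'=U+X_3$ and $U''=U+fX_3$.

**III. The polynomials.** The statements $Z\preceq V$, $Z\preceq W$ and $V\perp W\mid Z$ force $Z\equiv V\wedge W$. They hold for this $Z$ when $V$ and $W$ are linear. We may thus introduce names for meets of tuples already constructed.

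Put $[0]_{ij}=x_i$ and $[1]_{ij}=x_{ij}$. For distinct $i,j,k$, computing kernels by (2.2) gives
$$
\begin{aligned}
([p]_{ij},[q]_{jk})\wedge(x_i,x_k)&\equiv X_i+pqX_k,\\
R:=([p]_{ij},x_k)\wedge(x_{ik},x_j)&\equiv X_i+pX_j+X_k,\\
(R,[q]_{kj})\wedge(x_i,x_j)&\equiv X_i+(p+q)X_j,\\
([p]_{21},x_2)\wedge x_1&\equiv pX_1.
\end{aligned}
$$
The first line with $p=1$ or $q=1$ produces all six variables $[f]_{ij}$ from $[f]_{12}$. Induction then produces the variables for every polynomial that is needed. Finally, impose each equation $p=q$ of $\mathcal E$ by requiring $[p]_{12}\equiv[q]_{12}$. △

A *tiling system* consists of a finite alphabet $\Lambda$ and finitely many forbidden finite patterns. A *tiling* is a map $\tau:\mathbb Z^2\to\Lambda$ in which no translate of a forbidden pattern occurs. Put $\tau^g=\tau(\cdot+g)$. A tiling is *periodic* if it has finitely many translates.

**Lemma 3.** *For every tiling system there are a system of equations and polynomials $\alpha_g$ $(g\in\mathbb Z^2)$, $d_\theta$ $(\theta\in\Lambda)$ and $\delta$ with the following properties.*

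a) *Every solution has a decomposition*
$$M=\ker\delta\ \oplus\ \bigoplus_{\tau\in\Omega}M_\tau,\qquad M_\tau\ne0,$$
*where $\Omega$ is a finite translation-invariant set of tilings. The $\alpha_g$ form an action of $\mathbb Z^2$ that preserves $\ker\delta$, and $\alpha_gM_\tau=M_{\tau^g}$. The operator $d_\theta$ is the identity on each $M_\tau$ with $\tau(0)=\theta$ and is zero on all other summands. Moreover, $\delta=\sum_\theta d_\theta$.*

b) *For every periodic tiling there is a solution in which $\Omega$ is the set of its translates.*

**Proof.** The unknowns are $a_1,a_2,b_1,b_2$, their inverses, $\delta$, and $e_\theta,e'_\theta$ for $\theta\in\Lambda$. Write
$$a^g=a_1^{g_1}a_2^{g_2},\quad b^g=b_1^{g_1}b_2^{g_2},\quad\alpha_g=a^gb^g,\quad d_\theta=\delta e_\theta,$$
$$e_\theta(g)=\alpha_{-g}e_\theta\alpha_g,\qquad e'_\theta(g)=\alpha_{-g}e'_\theta\alpha_g.$$
The equations say the following.

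1. The operators $a_1,a_2,b_1,b_2$ commute and have the named inverses.
2. The operator $\delta$ is idempotent, and the $e_\theta$ are orthogonal idempotents with sum $1$.
3. Each $e_\theta$ commutes with $b_1,b_2$, each $e'_\theta$ commutes with $a_1,a_2$, and $\delta$ commutes with $a_1b_1,a_2b_2$.
4. All the operators $\delta,e_\theta,e'_{\theta'}$ commute with each other, and $\delta e_\theta=\delta e'_\theta$.
5. For each forbidden pattern $(\theta_g)_{g\in D}$, the product $\prod_{g\in D}e_{\theta_g}(g)$, taken in some fixed order, is zero.

a) Conjugate equations 4 by $\alpha_g$. This shows that $e_\theta(g)$ and $e'_\theta(g)$ preserve $\delta M$ and coincide on it. Next conjugate $e_\theta e'_{\theta'}=e'_{\theta'}e_\theta$ by $a^gb^h$. By equations 3, the result says that $e_\theta(g)$ commutes with $e'_{\theta'}(h)$. Consequently all the $e_\theta(g)$ commute on $\delta M$.

So $\delta M$ is the direct sum of the spaces
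$$M_\tau=\{v\in\delta M:\ e_{\tau(g)}(g)v=v\text{ for all }g\},\qquad\tau:\mathbb Z^2\to\Lambda.$$
Let $\Omega$ index the nonzero ones. The identity $e_\theta(g)\alpha_h=\alpha_he_\theta(g+h)$ gives $\alpha_hM_\tau=M_{\tau^h}$. By equations 5 and translation invariance, every $\tau\in\Omega$ is a tiling. The remaining assertions follow from the definitions.

b) Regard the tiling $\tau$ as a function on a finite quotient $G$ of $\mathbb Z^2$. Let $M$ have the basis $\{v_{g,h}:g,h\in G\}$. Let $a^k$ add $k$ to the first subscript and $b^k$ add $k$ to the second. Let $e_\theta$, $e'_\theta$ and $\delta$ be the coordinate projections selecting $\tau(g)=\theta$, $\tau(h)=\theta$ and $g=h$, respectively. Equations 1–5 hold, and $v_{g,g}\in M_{\tau^g}$. △

We denote sites of the plane by $(j,r)$, where $j$ is the column and $r$ is the row. For an integer $r\ge0$, define $S(r)\subset\{1,2,\dots\}$ by $r=\sum_{j\in S(r)}2^{j-1}$.

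In the next lemma each letter carries, among other data, two flags, a bit $t$ and a tape symbol. The first flag is constant along columns, the second is constant along rows, and $t=1$ on flagged columns. A site with both flags is a *corner*. A periodic tiling with a corner is cut by its flagged columns and rows into finite *boxes*. In a box we use coordinates $0\le j<W$, $0\le r<H$, with the corner at $(0,0)$.

**Lemma 4.** *For every recursively enumerable $L\subset\{0,1\}^*$ there is a tiling system of this kind with the following properties.*

a) *In every box, $\{j:1\le j<W,\ t(j,r)=1\}=S(r)$ for each row $r$. The tape symbols of column $0$ form a word of $L$ followed by at least one blank $\#$.*

b) *For every $y\in L$ and every $m$, there is a periodic tiling made of copies of one box that carries $y$ and has $W>m$.*

**Proof.** The flags of neighbouring sites show whether a site is on the border of its box. All the conditions below can therefore be imposed by forbidden patterns.

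Add a carry bit $k$. Require $t=k=1$ in column $0$, and $t(j,0)=0$ for $j\ge1$. Whenever the sites involved lie in one box, require
$$k(j+1,r)=t(j,r)k(j,r),\qquad t(j,r+1)=t(j,r)+k(j,r)\bmod2,$$
the latter only for $j\ge1$. Require $tk=0$ in the last column. The rows then count upwards from zero without overflow.

Take a deterministic Turing machine that accepts $L$, uses a one-sided tape, and repeats an accepting configuration forever. Let the columns hold its successive configurations, with tape cell $r$ in row $r$.

Column $0$ uses only the symbols $0,1,\#$. Its top symbol is $\#$, and within the box a $\#$ has only $\#$ above it. It has the head, in the initial state, in row $0$ and nowhere else. Every further column follows from the preceding one by the local transition rule. The head may not leave the box, and only the accepting state may occur in the last column.

This proves a). For b), choose $H$ larger than the length of $y$ and the space used. Then choose $W$ larger than $m$, the running time and $2+\log H$. △

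The last lemma is a count. The *imset* of $u=\langle A,B,C\rangle$ is the integer vector
$$\iota_u=\mathbf 1_{A\cup C}+\mathbf 1_{B\cup C}-\mathbf 1_{A\cup B\cup C}-\mathbf 1_C,$$
where $\mathbf 1_D$ is the unit vector indexed by $D\subset N$. Put $\iota_\Sigma=\sum_{u\in\Sigma}\iota_u$.

**Lemma 5.**

a) *The closure $\operatorname{cl}\Sigma$ depends only on $\iota_\Sigma$.*

b) *Every $\Sigma$ has a subset with the same closure and at most $2^n-n-1$ elements.*

c) *Sets of at most $r$ triplets yield at most $\binom{2^n+2r}{2r}^2$ vectors $\iota_\Sigma$. Hence $\operatorname{card}\mathcal C_n\le2^{6\cdot2^n}$.*

**Proof.** a) The scalar product of $\iota_u$ with the entropy function $D\mapsto H(\xi_D)$ is nonnegative, and it vanishes iff $u$ holds. So all of $\Sigma$ holds iff the scalar product with $\iota_\Sigma$ vanishes.

b) Take a minimal subset with the same closure, and suppose its imsets are linearly dependent. Write the dependence as an equality between nonnegative combinations with disjoint supports, with some $u$ occurring on the left. If all the other triplets hold, the right side has scalar product zero with the entropy function, so $u$ holds too. This contradicts minimality.

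Every imset is orthogonal to the constant function and to the $n$ indicator functions of $i\in D$. So at most $2^n-n-1$ imsets can be linearly independent.

c) Pad the sum with zero imsets to exactly $r$ terms. It is then determined by two multisets, each consisting of $2r$ subsets of $N$. For the last assertion take $r=2^n$ and use a) and b). △

## 4 MAIN RESULTS

**Proposition 1.** *For every recursively enumerable $L\subset\{0,1\}^*$ there is a constant $c$ with the following property. From $m\ge1$ one can compute an index set $N$ with $\operatorname{card}N=m+c$, a set $\Sigma_m\subset T(N)$, a triplet $u$, and triplets $q(r,z)$ for $0\le r<2^m$ and $z\in\{0,1,\#\}$. For every binary word $y=y_0\dots y_{\ell-1}$ with $\ell<2^m$, and with $y_\ell=\#$, the rule*
$$\Sigma_m\cup\{q(r,y_r):0\le r\le\ell\}\ \longrightarrow\ u\tag{4.1}$$
*is valid iff $y\notin L$.*

**Proof.**

**I. The equations.** Apply Lemma 3 to the tiling system of Lemma 4. Suitable sums of the $d_\theta$ give projections that select the following tilings:

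- $\lambda$ selects those whose origin lies in a flagged column;
- $\kappa$ selects those whose origin is a corner;
- $\beta$ selects those with $t=1$ at the origin;
- $\pi_z$ selects those whose origin lies in a flagged column and carries a tape symbol other than $z$.

Put $\alpha=\alpha_{(1,0)}$ and
$$s_+=(\delta+\lambda)\alpha,\qquad s_-=\alpha^{-1}(\delta+\lambda).$$
Add two unknowns $\sigma_\pm$ with the equations $(1+s_\pm)\sigma_\pm=1$, and call the resulting system $\mathcal E$. Define
$$p_B=\lambda\sigma_-\beta,\qquad p_C=(\delta+\beta)(1+\sigma_+\lambda).$$
Apply Lemma 2 to $\mathcal E$ and $\mathcal P=\{\lambda,\kappa,\pi_0,\pi_1,\pi_\#,s_-,p_B,p_C\}$. Nothing so far depends on $m$ or $y$.

**II. The triplets.** The set $N$ contains three copies of each name from Lemma 2. These are $c$ indices in all, and a name will stand for its first copy. The remaining $m$ indices are $\eta_1,\dots,\eta_m$. We also write $\eta_0$ for $[\lambda]$.

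The set $\Sigma_m$ has three parts.

1. It contains $\mathrm{Mt}(k;k',k'')$ for every ordering $k,k',k''$ of the three copies of a name.
2. It contains each statement of $\Gamma$, written with first copies in the first position, second copies in the second, and third copies in the condition. These triplets are disjoint.
3. For $1\le i\le m$ it contains $\mathrm{Mt}(\eta_i;\{\eta_{i-1},[s_-]_{12}\},x_2)$ if $i$ is odd, and $\mathrm{Mt}(\eta_i;\{\eta_{i-1},[s_-]_{21}\},x_1)$ if $i$ is even.

Finally, put
$$q(r,z)=\big\langle[\pi_z],\ [p_B],\ \{[p_C],x_{12}\}\cup\{\eta_i:i\in S(r)\}\big\rangle,\qquad u=\langle[\kappa],x_1,\emptyset\rangle.$$
Below we denote a random variable by its index.

**III.** *Every reduced vector satisfying $\Sigma_m$ yields a solution of $\mathcal E$ for which (3.1) holds and*
$$\eta_i\equiv\lambda s_-^iX_1\quad(i\text{ even}),\qquad\eta_i\equiv\lambda s_-^iX_2\quad(i\text{ odd}).\tag{4.2}$$
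*Conversely, every solution yields a vector satisfying $\Sigma_m$, (3.1) and (4.2).*

Indeed, by Lemma 1b) each copy of a name is a function of each of its other copies. So $\Gamma$ holds and Lemma 2a) applies. By (2.2), for any operator $p$,
$$(pX_1,\ X_1+s_-X_2)\wedge X_2\equiv ps_-X_2,$$
and the same holds with $X_1$ and $X_2$ exchanged. Lemma 1b) now gives (4.2) by induction.

For the converse, use Lemma 2b), take equal copies, define the $\eta_i$ by (4.2), and apply Lemma 1c).

**IV. Strips.** Fix a solution of $\mathcal E$. Let $\Omega_0$ consist of those $\tau\in\Omega$ whose origin lies in a flagged column. For such a $\tau$, let $W=W(\tau)$ be the least positive number of a flagged column, which exists by periodicity. Put
$$D(\tau)=\{j:\ 1\le j<W,\ \tau\text{ has }t=1\text{ at }(j,0)\}.$$
The *strip* of $\tau$ is the space $\bigoplus_{j=0}^{W-1}\alpha^jM_\tau$. We write its element $\sum_j\alpha^jw_j$ as $w=(w_0,\dots,w_{W-1})$, with $w_j\in M_\tau$.

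Every member of $\Omega$ that has a flagged column equals $\tau^{(j,0)}$ for exactly one $\tau\in\Omega_0$ and one $j$ with $0\le j<W(\tau)$. Thus $M$ is the direct sum of the strips and a remainder. The remainder consists of $\ker\delta$ and the summands of tilings without flagged columns, so every $\pi_z$ vanishes on it.

The projections of step I and the operators $s_\pm$ preserve each strip and the remainder. On a strip,
$$s_+w=(0,w_0,\dots,w_{W-2}),\qquad s_-w=(w_1,\dots,w_{W-1},0).$$
The inverses $\sigma_\pm$ of $1+s_\pm$ preserve the same subspaces, and on a strip they equal $1+s_\pm+s_\pm^2+\cdots$. Writing $D=D(\tau)$ and omitting coordinates that vanish identically, we obtain
$$
\begin{aligned}
\pi_zw&=w_0\ \text{ if the symbol at the origin of }\tau\text{ is not }z,\text{ and }0\text{ otherwise},\\
p_Bw&=w_0+\textstyle\sum_{j\in D}w_j,\\
p_Cw&=(w_0+w_j)_{1\le j<W,\ j\notin D},\\
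\lambda s_-^iw&=w_i\ \text{ if }i<W,\text{ and }0\text{ otherwise}.
\end{aligned}
$$

**V.** *Assume (3.1) and (4.2). Then $q(r,z)$ holds iff every $\tau\in\Omega_0$ with*
$$D(\tau)=S(r)\cap\{1,\dots,W(\tau)-1\}$$
*has the symbol $z$ at its origin.*

Indeed, $(\eta_i,x_{12})\equiv(\lambda s_-^iX_1,x_{12})$ for all $i$, and $x_{12}$ is independent of $X_1$. So $q(r,z)$ is equivalent to
$$\pi_zX_1\ \perp\ p_BX_1\ \big|\ p_CX_1,\ (\lambda s_-^iX_1)_{i\in S(r)}.$$
By (2.3), this can be tested on each strip and on the remainder separately. It is trivial on the remainder and on strips with symbol $z$.

On any other strip, the $w_j$ are independent and uniform on $M_\tau\neq0$, and the first variable is $w_0$. Put $S=S(r)\cap\{1,\dots,W-1\}$. There are three cases.

- Some $j$ lies in $S\setminus D$. The condition contains $w_j$ and $w_0+w_j$, so it determines $w_0$. The statement holds.
- Some $j$ lies in $D\setminus S$. Then $w_j$ occurs only in $p_Bw$, which is therefore independent of all the other variables taken together. The statement holds.
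- $S=D$. Then $w_0$ is nonconstant and independent of the condition, but it is determined by the condition together with $p_Bw$. The statement fails.

**VI.** *If (4.1) is not valid, then $y\in L$.*

Indeed, by Lemma 1a) some reduced vector satisfies the antecedents and violates $u$. Apply step III. Since $\kappa X_1$ is not independent of $X_1$, we have $\kappa\ne0$. So some $\tau\in\Omega$ has a corner at its origin. Let $H$ be the height of the box at this corner.

For $r<H$, Lemma 4a) gives $D(\tau^{(0,r)})=S(r)$. By step V, the symbol at $(0,r)$ is $y_r$ whenever $r<H$ and $r\le\ell$. The top symbol of the column is blank, so $H>\ell$. The word carried by the box is therefore $y$, and $y\in L$.

**VII.** *If $y\in L$, then (4.1) is not valid.*

Indeed, take the tiling from Lemma 4b) and the solution from Lemma 3b). The remainder in step IV is now $\ker\delta$, where $s_\pm$ vanish. Thus $s_\pm$ are nilpotent, and the required operators $\sigma_\pm$ exist. Step III gives a vector satisfying $\Sigma_m$.

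Each $\tau\in\Omega_0$ has its origin at a site $(0,r')$ of the box, and then $D(\tau)=S(r')$. Since $W>m$, the equality in step V holds only for $r'=r$. So $q(r,y_r)$ holds for all $r\le\ell$. The triplet $u$ fails because $\kappa\ne0$. △

**Proposition 2.** *There is $\varepsilon_0>0$ such that, for all sufficiently large $n$,*
$$\varepsilon_02^n\le K(\mathcal C_n)\le6\cdot2^n+O(1).$$

**Proof.** Apply Proposition 1 to the set $L$ of halting programs of the optimal machine, with $m=n-c$. The list $\mathcal C_n$ determines $n$ and decides the validity of every rule in dimension $n$. From it we can therefore find all halting programs of length less than $2^m$, run them, and print the first word that none of them prints. This word has complexity at least $2^m$. Hence $K(\mathcal C_n)\ge2^{n-c}-O(1)$.

By Lemma 5c), the number $\operatorname{card}\mathcal C_n-1$ can be written with exactly $6\cdot2^n$ bits. This string also determines $n$. To recover $\mathcal C_n$, run the enumeration (2.4) until the right number of CIRs has appeared. △

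We can now sharpen the main theorem of [15]. From here on, $\varepsilon$ denotes a sufficiently small positive constant.

**Consequence 1.** *For all sufficiently large $n$, every complete system of rules in dimension $n$ contains a rule with more than $\varepsilon2^n$ antecedents. For every $n$, the valid rules with at most $2^n-n-1$ antecedents form a complete system.*

**Proof.** If $I$ is closed under the valid rules with at most $2^n-n-1$ antecedents, then $\operatorname{cl}I\subset I$ by Lemma 5b). This gives the second assertion.

Put $r=\lceil\varepsilon2^n\rceil$, and suppose that some complete system has at most $r$ antecedents in each rule. Then the set of all valid rules with at most $r$ antecedents is complete as well. Consider
$$Q=\{(\iota_\Sigma,v):\ \operatorname{card}\Sigma\le r,\ v\in T(N)\setminus\operatorname{cl}\Sigma\}.$$
By (2.4), this set can be enumerated from $n$ and $r$. So it can be computed from $n$, $r$ and $\operatorname{card}Q$. By Lemma 5a), it tells us which rules with at most $r$ antecedents are valid, and these rules determine $\mathcal C_n$. Lemma 5c) gives
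$$K(\mathcal C_n)\le2\log\binom{2^n+2r}{2r}+O(n)\le4r\log\Big(e\Big(1+\frac{2^n}{2r}\Big)\Big)+O(n).$$
After division by $2^n$, the right side tends to $4\varepsilon\log\big(e(1+\frac1{2\varepsilon})\big)$. For small $\varepsilon$ this is less than $\varepsilon_0$, contrary to Proposition 2. △

**Remark.** For large $n$ there is therefore a model $I$ that is not a CIR, although on every set $F$ of at most $\varepsilon2^n$ triplets it agrees with some CIR. Take a non-CIR $I$ closed under all valid rules with at most $\varepsilon2^n$ antecedents. It agrees on $F$ with $\operatorname{cl}(I\cap F)$. Thus allowing disjunctions or negations in the rules does not avoid the exponential bound.

**Consequence 2.** *For all sufficiently large $n$, every complete system in dimension $n$ has at least $2^{\varepsilon2^n}$ rules. Some complete system has at most $2^{7\cdot2^n}$ rules, each with at most $2^n-n-1$ antecedents.*

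**Proof.** By Shannon's counting argument [14] (see also [3]), for every large $\ell$ some Boolean function of $\ell$ bits requires more than $2^{\ell/2}$ gates of fan-in at most two. For each $\ell$ take the lexicographically first function of maximal circuit complexity. Together these functions define a decidable language $L$. Apply Proposition 1 to it, with $m=n-c$ and $\ell=2^m-1$.

A complete system of $R$ rules gives a circuit deciding $y\in L$ for words of length $\ell$. Keep one bit for each triplet, recording whether it has been derived from the antecedents of (4.1). Initially these bits are constants, bits of $y$, or negated bits of $y$. Applying all rules once costs at most $4^nR$ gates, and the closure is reached after $4^n$ rounds. The output is the negated bit of $u$. Hence
$$16^nR+O(\ell)\ge2^{\ell/2},$$
which gives $\log R\ge2^{n-c-1}-O(n)$.

For the upper bound, let $\Sigma$ range over the empty set and the sets $I\cup\{v\}$ with $I\in CIR(N)$ and $v\in T(N)$. Choose $\Sigma'\subset\Sigma$ by Lemma 5b), and include $\Sigma'\to w$ for every $w\in\operatorname{cl}\Sigma$. These rules are valid. Their number is at most $(4^n2^{6\cdot2^n}+1)4^n$, which is at most $2^{7\cdot2^n}$ for $n\ge5$.

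A model $J$ closed under them contains $\operatorname{cl}\emptyset$, so there is a maximal CIR $I\subset J$. Any $v\in J\setminus I$ would give the larger CIR $\operatorname{cl}(I\cup\{v\})\subset J$. Thus $J=I$. △

Since $\log n!=o(2^n)$, the lower bound persists when rules are counted up to permutations of the indices.

## 5 SYNTACTIC DESCRIPTION OF CI

Many long rules may still have a short common description. As noted in [15], the cyclic rules of that paper become a single inference rule once richer formulas are allowed. To cover every effective device of this kind, we retain only the list of rules that a system proves.

**Definition.** An *effective deductive system* is a program that enumerates rules on the index sets $\{1,\dots,n\}$. Its *size* is the Kolmogorov complexity of the program. It is *sound* if it lists only valid rules. It is *complete in dimension $n$* if it lists all valid rules on $\{1,\dots,n\}$.

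Any formal theory with mechanically checkable proofs, in which rules can be effectively expressed, gives such a program by enumeration of proofs. Intermediate formulas may involve quantifiers, entropies or additional random variables.

**Consequence 3.** *For all sufficiently large $n$, every sound effective deductive system that is complete in dimension $n$ has size at least $\varepsilon2^n$. There is such a system of size at most $6\cdot2^n+O(1)$.*

**Proof.** Given the system and $n$, run it in parallel with the enumeration (2.4). Each of the finitely many rules in dimension $n$ is eventually proved or refuted, and never both. We thus compute all valid rules, and hence $\mathcal C_n$. If the system has size $s$, then $K(\mathcal C_n)\le s+O(\log n)$, and Proposition 2 applies.

Conversely, from $\mathcal C_n$ one can compute a program that lists exactly the valid rules in dimension $n$. △

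The same method measures the size of counterexamples. Let $\nu(n)$ be the least $k$ such that every CIR in dimension $n$ is induced by variables with at most $k$ values each. Let $BB(s)$ be the largest integer of Kolmogorov complexity at most $s$.

**Consequence 4.** *For all sufficiently large $n$,*
$$BB(\varepsilon2^n)<\nu(n)\le BB(6\cdot2^n+O(1)).$$

**Proof.** By (2.4), $\mathcal C_n$ can be computed from $n$ and any $k\ge\nu(n)$. So every such $k$ satisfies $K(k)\ge\varepsilon_02^n-O(\log n)>\varepsilon2^n$. Conversely, (2.4) allows us to compute $\nu(n)$ from $\mathcal C_n$, whence $K(\nu(n))\le6\cdot2^n+O(1)$. △

## 6 ANALOGY WITH EMVD

CI and EMVDs obey different rules [15], so results do not transfer automatically. The proof of Proposition 1, however, applies to both.

Regard the attributes of a finite nonempty database relation as functions on its set of tuples. Read $U\perp V\mid W$ as follows: whenever two tuples agree on $W$, some tuple agrees with the first on $(U,W)$ and with the second on $(V,W)$. For disjoint sets of attributes this is an EMVD.

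**Proposition 3.** *Proposition 1 and the lower bounds of Proposition 2 and Consequences 2–4 hold for EMVDs in finite relations. For all sufficiently large $n$, every complete system of rules for such EMVDs on $n$ attributes contains a rule with at least $\varepsilon2^n/n$ antecedents.*

**Proof.** Fact (2.1) remains true, and (2.3) holds for direct products of relations. Fact (2.4) holds by exhaustive search. For linear variables the two meanings of $\perp$ coincide, because a uniform law on a set of pairs is a product law iff the set is a product. Probabilities entered the proof of Proposition 1 in three further places.

In Lemma 1a), the assumptions on $Z$ now say that the $i$-th entry of a tuple may be exchanged for any value of $\xi_i$ with the same $Z$. So every projection of the relation is the full preimage of the corresponding projection after $\xi_i$ is replaced by $Z$. This replacement therefore changes no EMVD.

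In Lemma 1b), use the set of possible values of $\xi_i$ in place of its conditional law.

In Lemma 2, a triangle $(U,V,W)$ has $(U,V)\equiv(U,W)$, and counting pairs shows that $V$ and $W$ have equally many values. The rest of that proof needs only that $(X_1,X_2,X_3)$ takes all values in $M^3$.

Thus Proposition 1 holds. The lower bounds of Proposition 2 and Consequences 2–4 did not use Lemma 5, so they follow as before. In the proof of Consequence 1, replace $Q$ by the set of invalid rules with at most $r$ antecedents. It has $2^{O(nr)}$ elements, which gives $nr=\Omega(2^n)$. △

For finite relations, this strengthens the non-axiomatizability results of [12] and [13] and the undecidability result of [5].

## 7 CONCLUDING REMARKS

For finite-valued variables, three measures of a smallest complete characterization have the same order $2^n$: the number of antecedents, the logarithm of the number of rules, and the length of an effective description.

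The results are asymptotic. The constant $\varepsilon$ depends on the number of variables that simulate a fixed machine. We have not computed it, and the value given by this construction is very small. The proof of Consequence 1 also establishes the existence of long indispensable rules without exhibiting them.

It would be useful to find an explicit family of such rules, and to decide whether the necessary number of antecedents is $(1-o(1))2^n$. Our distributions have many zeros and an unbounded number of values, so the lower bounds are not claimed for strictly positive distributions or for binary variables.
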